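# A short proof that Steiner triple covering problems are hard for branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avis showed that a branch and bound algorithm which branches on single variables, and prunes by the linear programming relaxation and by dominance, must create at least $2^{\sqrt{2n/3}}$ partial solutions on the standard Steiner triple covering problem with $n=3^k\ge 27$ variables. His proof depends on the exact optimum of the 27-variable problem, quoted from a computational study. We give a short proof that quotes nothing. It applies to every system of order $n\ge27$ obtained by tripling a Steiner triple system, and for the same algorithms it also gives the bound $2^{\Omega(\sqrt n\log n)}$.

*Key words:* Set Covering, Branch and Bound, Lower Bounds, Steiner Triple Systems.

## 1. Introduction

The covering problems of Steiner triple systems were proposed as test problems by Fulkerson et al. [7], and they have remained a challenge for integer programming codes (see Ostrowski et al. [8]). Avis [1] explained their difficulty in a model of implicit enumeration due to Chvátal [4]. He proved that the problem $A_n$ with $n=3^k\ge27$ variables requires $2^{\sqrt{2n/3}}$ partial solutions. Lower bounds for more general branching rules have since been found for other covering problems (Dey et al. [6]), but we know of no second proof of Avis's theorem.

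The proof in [1] needs to know that the optimum $w(A_n)$ is large. It takes the value $w(A_{27})=18$ from the computations in [7] and obtains $w(A_n)\ge 2n/3$ by induction. That value says that a largest cap (a set containing no line) in the affine space $AG(3,3)$ has nine points. This can be proved by hand, but it takes a separate argument, such as double counting over planes (Davis and Maclagan [5]) or Fourier analysis (Bierbrauer and Edel [2]).

This note makes two simplifications. First, we give up one unit. The bound $w\ge 2n/3-1$ follows for all $n$ at once from the fact that two 2-subsets of a 3-set meet, so the base case and the induction both disappear. Second, we measure a partial solution by a single quantity, its number of ones. No rule can discard it until it has $n/3-2$ ones, and a one-line inequality converts this into depth. This replaces the three-parameter estimate of the relaxation in [1] and the separate depth estimate for dominance.

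Three observations are kept from Avis and proved again below: free variables may be set to $\frac12$, a pair of zeros forces at most one variable, and dominance needs $(n-1)/2$ ones. For $A_n$, our bound on $w$ amounts to the classical device of counting a cap on the planes through a secant line, which goes back to Bose [3]. The version given here uses no geometry.

## 2. The problems

A *Steiner triple system* of order $n$ is a family of 3-subsets, called *triples*, of a set of $n$ *points*, such that any two points lie in exactly one triple. It follows that

(P) the triples through a given point split the other points into $(n-1)/2$ disjoint pairs.

We identify a system with its triple–point incidence matrix $A$, and write $e$ for a vector of ones. The covering problem is

$$w(A)=\min\{e\cdot x:\ Ax\ge e,\ x\in\{0,1\}^n\}. \tag{1}$$

Let $B$ be a Steiner triple system of order $v$. Its *tripling* has the $n=3v$ points $(i,r)$, where $i$ is a point of $B$ and $r\in\mathbb Z_3$. Its triples are

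(i) the *groups* $\{(i,0),(i,1),(i,2)\}$, one for each point $i$ of $B$;

(ii) the sets $\{(i,r),(j,s),(k,t)\}$ such that $\{i,j,k\}$ is a triple of $B$ and $r+s+t=0$.

Any two points lie in exactly one of these sets, so the tripling is a Steiner triple system. Three elements of $\mathbb Z_3$ sum to zero exactly when they are all equal or all different, so this is the construction used in [1]. Starting from a single triple $A_3$, it produces $A_9,A_{27},A_{81},\dots$.

**Lemma.** *If $A$ is the tripling of a Steiner triple system $B$ of order $v$, then $w(A)\ge 2v-1$.*

**Proof.** Let $x$ be feasible for (1), and put $Z_i=\{r: x_{(i,r)}=0\}$. We must show that $\sum_i|Z_i|\le v+1$. By (i), each $Z_i$ has at most two elements. If none has two, we are done, so fix $i$ with $|Z_i|=2$.

We claim that $|Z_j|+|Z_k|\le2$ for every triple $\{i,j,k\}$ of $B$. If not, we may suppose that $|Z_j|=2$ and that $Z_k$ contains an element $t$. The 2-subsets $Z_i$ and $-t-Z_j$ of $\mathbb Z_3$ meet, so $r+s+t=0$ for some $r\in Z_i$ and $s\in Z_j$. Then $x$ vanishes on a triple of type (ii), a contradiction.

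By (P), the pairs $\{j,k\}$ partition the points of $B$ other than $i$. Hence $x$ has at most $2+(v-1)=v+1$ zeros. ∎

## 3. Recursive algorithms

The model is that of [1]. A *partial vector* $x_J$ assigns zeros and ones to a set $J$ of variables, and the remaining variables are *free*. It *covers* a triple if it assigns a one to some point of that triple. A *recursive algorithm* keeps a feasible solution $x^*$ of (1) and a list of partial vectors, which at first holds only the empty one. It applies the following steps, in any order, until the list is empty.

(1) *Branching and augmenting.* Choose a vector on the list and one of its free variables. Replace the vector by two children, in which that variable is one and zero respectively. In the second child, also set to one every variable that is the only free variable of an uncovered triple.

(2) *Bounding.* Minimize $e\cdot x$ over the real vectors $x\in[0,1]^n$ that extend $x_J$ and satisfy $Ax\ge e$. Delete $x_J$ if there is no such vector, or if the minimum is at least $e\cdot x^*$.

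(3) *Dominating.* Delete $x_J$ if a different vector $y_J$ on the list, with the same $J$, satisfies $e\cdot y_J\le e\cdot x_J$ and covers every triple that $x_J$ covers.

(4) *Improving.* If a vector on the list is a feasible solution of (1) cheaper than $x^*$, make it the new $x^*$ and delete it.

The vectors created form a binary tree, whose leaves are the vectors deleted in Steps 2–4. The *depth* of a vector is the number of branchings that led to it. Every vector in the tree has the following property:

(Q) if two points of a triple are zero, then the third is one.

Indeed, zeros are assigned one at a time. When a triple receives its second zero, its third point either is one already or is set to one by augmenting.

## 4. The main result

Avis's theorem is the case $A=A_n$ of the following statement.

**Theorem 1.** *Let $A$ be the tripling of a Steiner triple system, and let $A$ have order $n=3v\ge27$. Then any recursive algorithm that solves (1) creates at least $2^{\sqrt{2n/3}}$ partial vectors.*

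**Proof.** Let $x_J$ be a vector in the tree, and let $p$ be its number of ones. We first show that

$$p\ge v-2\quad\text{if } x_J \text{ is a leaf.} \tag{2}$$

Suppose that $x_J$ is deleted by bounding, and give each free variable the value $\frac12$. By (Q), every uncovered triple has at least two free variables, so the resulting vector satisfies $Ax\ge e$. Its cost is at most $(3v+p)/2$. By the Lemma, $(3v+p)/2\ge e\cdot x^*\ge 2v-1$, that is, $p\ge v-2$.

Suppose that $x_J$ is dominated by $y_J$. Since $y_J\ne x_J$ and $e\cdot y_J\le e\cdot x_J$, some point $i$ has $x_i=1$ and $y_i=0$. The triples through $i$ are covered by $x_J$, and hence by $y_J$. By (P), $p\ge e\cdot y_J\ge(3v-1)/2$.

Finally, a vector deleted by improving is feasible, so $p\ge 2v-1$. This proves (2).

Now let $x_J$ be any vector in the tree, reached by $a$ branchings to zero and $b$ branchings to one. It has exactly $a$ zeros, and each variable set by augmenting is the third point of the triple through two of them. Therefore

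$$p\le \binom a2+b. \tag{3}$$

Put $q=\sqrt{2v}=\sqrt{2n/3}$, and note that $q>4$. If the depth $a+b$ is less than $q$, then

$$2p\le a(a-1)+2b\le(a+b)(q-1)<q^2-q<2v-4,$$

so $x_J$ is not a leaf, by (2). Thus every vector of depth less than $q$ has two children, and there are $2^{\lceil q\rceil}$ vectors of depth $\lceil q\rceil$. ∎

The theorem also covers the 45-variable problem of [7], which is the tripling of a system of order 15.

**Remark.** Avis states without proof that his bound holds when augmenting is omitted. The argument above gives this as well. Call a variable *forced* if it forms a triple with two zeros. Whenever the algorithm branches on a forced variable, ignore the zero child and its descendants, and do not count that branching in $a$, $b$ or the depth. No remaining vector has a triple of zeros. Let $p$ count the variables that are one or forced, and in the bounding argument give the forced variables the value 1. Then (2) and (3) hold for the same reasons as before. Hence every remaining vector of depth less than $q$ leads to a counted branching, and the bound follows.

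## 5. A sharper bound

In (3), a branching to one costs much less than a branching to zero. Taking unequal numbers of the two improves the order of the exponent.

**Corollary.** *Under the hypotheses of Theorem 1, the number of partial vectors created is at least*

$$\left(\tfrac12\sqrt v\right)^{\lfloor\sqrt v\rfloor}=2^{\Omega(\sqrt n\log n)}.$$

**Proof.** Let $a=\lfloor\sqrt v\rfloor\ge3$ and $b=\lfloor v/2\rfloor-1$. Then

$$\binom a2+b\le\frac{v-3}2+\frac v2-1<v-2.$$

By (2) and (3), no vector reached by at most $a$ branchings to zero and at most $b$ branchings to one is a leaf. So every arrangement of $a$ zeros and $b$ ones describes a path from the root, and different arrangements end at different vectors. Since $a+b\ge v/2$, the number of arrangements is

$$\binom{a+b}{a}\ge\left(\frac{a+b}a\right)^a\ge\left(\tfrac12\sqrt v\right)^a.\qquad ∎$$

## References

[1] D. Avis, "A note on some computationally difficult set covering problems", *Mathematical Programming* 18 (1980) 138–145.

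[2] J. Bierbrauer and Y. Edel, "Bounds on affine caps", *Journal of Combinatorial Designs* 10 (2002) 111–115.

[3] R.C. Bose, "Mathematical theory of the symmetrical factorial design", *Sankhyā* 8 (1947) 107–166.

[4] V. Chvátal, "Hard knapsack problems", *Operations Research* 28 (1980) 1402–1411.

[5] B.L. Davis and D. Maclagan, "The card game SET", *The Mathematical Intelligencer* 25 (3) (2003) 33–40.

[6] S.S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees", *Mathematical Programming* 198 (2023) 539–559.

[7] D.R. Fulkerson, G.L. Nemhauser and L.E. Trotter, "Two computationally difficult set covering problems that arise in computing the 1-width of incidence matrices of Steiner triple systems", *Mathematical Programming Study* 2 (1974) 72–81.

[8] J. Ostrowski, J. Linderoth, F. Rossi and S. Smriglio, "Solving large Steiner triple covering problems", *Operations Research Letters* 39 (2011) 127–131.
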